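# Connected Components for Infinite Graph Streams: Shorter Downtime and a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the X-Stream model of Berry, Phillips and Porter, a one-way ring of $p$ processors, each storing $s$ edges, maintains the connected components of an unending edge stream. Each link carries $k$ edge-sized slots per tick. An aging command deletes the edges that fail a predicate, and queries are suspended while the system recovers. Their bound on this downtime is $(s+m)/(k-1)$ ticks when $m$ edges survive.

We keep their assumptions that $p\ll s$ and that hashing and union-find take constant time. With the same bandwidth and edge capacity, we replace $m$ by the size $r$ of a spanning forest of the survivors. With $k\ge5$ and a constant factor more memory, we reduce the downtime to $O((s+h)/k)$, where $h$ is the size of a spanning forest of the survivors that are older than some deleted edge. A timestamp threshold has $h=0$. If the system may round the threshold, sparing at most $s$ additional edges, there is no downtime at all. The bounds in $m$, $r$ and $h$ are each tight up to a constant factor for deterministic algorithms that treat the predicate as a black box and establish connectivity by concatenating paths.

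## 1 Introduction

A system that monitors a network receives edges for as long as it runs, so sooner or later it must forget some of them. Berry, Phillips and Porter [3], building on [2], study this setting in the X-Stream model. An analyst recovers space by supplying a predicate, and all edges that fail it are deleted together. Edges continue to arrive during the repair that follows, but queries must wait.

Their main theorem says that their algorithm, XS-CC, runs indefinitely and answers connectivity queries correctly, provided that aging starts with enough free space and

$$k\ \ge\ 1+\frac{(cp+1)\,u}{d\,p\,(1-c)}. \tag{1}$$

Here $c$ is the fraction of the total capacity $S=ps$ occupied by survivors, $u$ is the fraction of ticks that bring a new edge, and $d$ is the permitted fraction of downtime. We know of no better bound in this model. The term $cp$ arises because XS-CC sends the survivors around the ring. For fixed $c$, $u$ and $k$, its guarantee on $d$ therefore stays bounded away from zero however many processors are used, even for a timestamp threshold.

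**Contributions.** All results use the cost conventions of Section 2.2.

- Algorithm XS-R satisfies the main theorem of [3] with the term $cp$ in (1) replaced by $\rho p$, where $\rho S\le cS$ is the size of a spanning forest of the survivors (Theorem 2). It uses the same bandwidth, edge capacity and query latency, and needs no more free space. On dense graphs it gains a factor of up to $cp+1$.
- Algorithm XS-T needs $k\ge5$ and a constant factor more memory. Beyond a local scan, it pays only for survivors that are older than a deleted edge (Theorem 3). For timestamp thresholds it gains a factor $\Omega(cp+1)$ on every graph.
- If timestamp thresholds may be rounded by at most $s$ edges, XS-T achieves $d=0$ with $k=5$, regardless of $c$ and $u$.
- For deterministic path-based algorithms with black-box predicates, we prove a matching lower bound (Theorem 4). Within that class, the downtime of XS-CC has optimal order as a function of the number of survivors, so an asymptotic improvement requires a finer parameter.

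## 2 Preliminaries

### 2.1 The graph through time

One stream element arrives per tick: an edge, a connectivity query, or a command. An edge is *active* if it has not been deleted since its latest arrival, and its *timestamp* is the time of that arrival. A *record* is an edge together with a timestamp. We write $G_t=(V_t,E_t)$ for the graph of active edges after element $t$. The *rank* of a set of vertex pairs is the number of edges in a spanning forest of it.

**Definition 1.** The *survivors* of a command $\mathrm{Age}(\varphi)$ at time $t$ are the edges of $E_{t-1}$ whose records pass $\varphi$. The command deletes the other edges. We let

- $m$ be the number of survivors;
- $r$ be the rank of the survivors;
- $h$ be the rank of the survivors that are older than the newest deleted edge, or $0$ if nothing is deleted.

Thus $h\le r\le m$. A predicate that deletes all edges older than a threshold, except for $x$ valuable ones, has $h\le x$.

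A command has *downtime* $D$ if queries and further deletion commands are excluded from ticks $t+1,\dots,t+D$. Edges are never excluded. A stream is *admissible* if it respects these exclusions and $|E_t|\le S$ for all $t$.

### 2.2 X-Stream model

Processors $0,\dots,p-1$ form a one-way ring, and the stream enters at processor $0$, the *head*. In each tick, every processor receives a bundle of $k\ge2$ slots, performs $O(k)$ operations, and sends a bundle to its successor. As in [3], a slot holds five words and $O(1)$ flag bits, and a word holds a vertex name or a timestamp. A processor has room for $s$ records and $O(s)$ auxiliary words. The system *fails* if it cannot store an arriving edge.

Following [3], we charge unit cost for hashing, union-find operations and predicate evaluations. We also charge unit cost for emptying a data structure, which can be done lazily with version stamps. We make the assumption $p\ll s$ of [3] explicit:

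$$s\ \ge\ k(k-1)(p+2). \tag{2}$$

*Wave $t$* is the bundle that processor $i$ handles at tick $t+i$, for $0\le i<p$. All processors see the waves, and the operations within a wave, in the same order. We may therefore reason as if each operation traversed the ring before the next one began. Information collected by wave $t$ is available at the head for wave $t+p$.

## 3 Normal mode

We use the nested relabeling of [5, 3], extended so that an edge can be inserted at any level of the nesting.

### 3.1 Distributed data structures

View a set $U$ of vertex pairs as a graph on all vertex names. Let $L_U(v)$ be the smallest name in the component of $v$. The values of $L_U$ are the *$U$-labels*.

A *table* is a finite set of names, called *keys*, partitioned into classes. For a key $x$, let $f(x)$ be the smallest key in its class. Any other name $x$ is regarded as a singleton class, with $f(x)=x$. There are two updates.

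- $\mathrm{Join}(x,y)$: if $f(x)\ne f(y)$, make $x$ and $y$ keys and unite their classes. The join is then called *effective*.
- $\mathrm{Merge}(x,y)$, for $x<y$: if $y$ is a key, perform $\mathrm{Join}(x,y)$ and delete the key $y$.

To implement a table, map keys to union-find nodes and store the smallest key of each class at its root. A new key shares the node of the other argument, and one node is created if neither argument is a key. The key deleted by a merge is never the smallest in its class. Hence each update takes $O(1)$ operations, an effective join adds $O(1)$ words, and a merge does not enlarge the table.

We also keep a linked list of the *dependent* keys, those with $f(y)\ne y$. An update can change this status only for $x$, $y$, $f(x)$ and $f(y)$.

**Definition 2.** A table *represents $Q$ over $U$* if all its keys are $U$-labels and $f(L_U(v))=L_{U\cup Q}(v)$ for every $v$.

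**Lemma 1.** Suppose a table represents $Q$ over $U$, and let $\{x,y\}=\{L_U(v),L_U(w)\}$ with $x\le y$.

1. After $\mathrm{Join}(x,y)$, it represents $Q\cup\{vw\}$ over $U$.
2. After $\mathrm{Merge}(x,y)$, or with no change if $x=y$, it represents $Q$ over $U\cup\{vw\}$.

*Proof.* The hypothesis says that two $U$-labels share a class exactly when they are connected in $U\cup Q$. Adding $vw$ unites the classes of $x$ and $y$, which proves (1). In (2) the same classes are united, and if $x<y$, then $y$ is the only name that ceases to be a label. If $y$ is not a key, its class is $\{y\}$, so uniting the classes and then removing $y$ changes nothing for the remaining labels. ∎

### 3.2 Relabeling and queries

A *chain* is a sequence of *blocks* $0,\dots,M-1$ placed in ring order, with $O(1)$ blocks per processor. Block $i$ has a table, with function $f_i$. Let $Q_i$ be the set of pairs inserted in block $i$ since its table was last emptied. These sets are used only in the analysis.

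**Invariant 1.** The table of block $i$ represents $Q_i$ over $Q_{<i}=Q_0\cup\dots\cup Q_{i-1}$.

To *insert $vw$ in block $j$*, a wave carries a pair $(x,y)$, initially $(v,w)$. Each block $i$ acts as follows.

1. Compute $(x',y')=(f_i(x),f_i(y))$.
2. If $i=j$, perform $\mathrm{Join}(x,y)$. If $i>j$ and $x\ne y$, perform $\mathrm{Merge}(\min(x,y),\max(x,y))$.
3. Pass on $(x',y')$.

A query performs only steps 1 and 3, and answers yes if the final labels agree.

**Lemma 2.** Invariant 1 is preserved by insertions and by emptying all tables from some block onward. A query $(v,w)$ has latency $p$, and answers yes exactly when $v$ and $w$ are connected in $\bigcup_iQ_i$.

*Proof.* By induction on $i$, the pair entering block $i$ consists of the $Q_{<i}$-labels that $v$ and $w$ had before the operation. This proves the claim about queries. For an insertion, apply Lemma 1(1) at block $j$ and Lemma 1(2) at later blocks. Finally, an empty table represents $\emptyset$ over any set, and no table depends on later blocks. ∎

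### 3.3 XS-R in normal mode

XS-R has one block per processor and stores the records separately from the tables.

An arriving edge visits every processor. Each processor first erases any earlier record of that edge. It then stores the new record if it has room and no earlier processor has stored it.

The edge is also inserted in the first block that has made fewer than $s$ effective joins since it was emptied. Later tables are empty, so each effective join increases the rank of $\bigcup_iQ_i$. Every pair in the chain will be connected in $G_t$, so this rank cannot exceed $S$. If all blocks have made $s$ effective joins, the new pair is therefore already connected and can be skipped. Each table occupies $O(s)$ words.

## 4 Aging mode

During aging, XS-R leaves the surviving records where they are. It circulates only a forest with the same components.

### 4.1 Sweeping

Suppose each block $i$ has a fixed edge set $B_i$ and a separate *scratch table* representing $B_i$ over $\emptyset$. Such a table is built by joining the endpoints of each edge of $B_i$.

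In a *sweep*, block $i$ receives a list $Z_{i-1}$ of pairs, where $Z_{-1}$ is empty. It applies Merge to each pair in its scratch table and forwards the pair unchanged. After the last pair, it appends $(f(y),y)$ for each dependent key $y$ of the scratch table. The resulting list is $Z_i$.

**Lemma 3.** The list $Z_i$ is a forest with the same components as $B_0\cup\dots\cup B_i$. If $\bigcup_iB_i$ has rank $z$, a sweep that carries $\kappa$ pairs per wave occupies $\max(1,\lceil z/\kappa\rceil)$ consecutive waves. It uses $O(\kappa)$ operations per block per wave.

*Proof.* We use induction on $i$, with the additional claim that each pair $(x,y)$ of $Z_i$ consists of labels $x<y$ of the graph formed by the preceding pairs. This claim implies that $Z_i$ is a forest.

By Lemma 1(2), after processing $Z_{i-1}$ the scratch table represents $B_i$ over $Z_{i-1}$. The appended pairs connect every dependent key to the smallest name in its component of $Z_{i-1}\cup B_i$, so $Z_i$ has the required components. When $(f(y),y)$ is appended, $f(y)$ is a label because it is the smallest name in its final component. The name $y$ is a label because it is a $Z_{i-1}$-label that occurs in no other appended pair.

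A flag marks the last bundle of the list. On receiving that bundle, a block processes its pairs and starts appending in the unused part of the same bundle, moving the flag if necessary. Each appended pair is read from the list of dependent keys in $O(1)$ operations. The list therefore has no gaps. ∎

### 4.2 Aging process

Suppose $\mathrm{Age}(\varphi)$ travels in wave $t$. XS-R handles arriving edges as in Section 3.3 throughout the following steps.

1. **Reset.** Wave $t$ empties all tables, including the scratch tables. Each processor designates its list of records as untested.
2. **Test.** In each of the next $\lceil s/k\rceil$ waves, before handling the arriving edge, every processor tests $k$ untested records, or all that remain. It erases those that fail. It joins the endpoints of those that pass in its scratch table.
3. **Sweep.** The processors sweep with $\kappa=k-1$. As pairs return to the head, they are inserted in the chain by the rule of Section 3.3. They create no records.

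The first slot of a bundle holds the arriving edge, its timestamp and its two labels. Each other slot holds one pair being swept and one pair being inserted, four words in all.

### 4.3 Aging correctness

**Theorem 1.** On an admissible stream, as long as XS-R has not failed, it holds at most one record of each edge and answers each query at time $t$ correctly for $G_t$, with latency $p$. Each aging command has downtime at most $(s+r)/(k-1)$.

*Proof.* An arrival erases the earlier record of its edge, so there are no duplicates. After the test step, the stored records are exactly those of the active edges.

Let $B_i$ be the set of edges that pass the test at processor $i$. These are survivors, so their union has rank at most $r$. A survivor outside this union lost its untested record by arriving again. The active edges are therefore $\bigcup_iB_i$ together with the edges that have arrived since the command. The latter are inserted in the chain directly. By Lemma 3, the swept pairs have the same components as the former.

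Thus every inserted pair is connected in the active graph. Once the last swept pair is inserted, the chain has exactly the components of the active graph. Later arrivals preserve this, and Lemma 2 gives correct answers.

The last swept pair is inserted $p$ waves after the sweep ends. By (2), the downtime is at most

$$\Big\lceil\frac sk\Big\rceil+\max\Big(1,\Big\lceil\frac r{k-1}\Big\rceil\Big)+p\ \le\ \frac sk+\frac r{k-1}+p+2\ \le\ \frac{s+r}{k-1}.\qquad∎$$

## 5 Conditions for successful aging

**Definition 3.** For an aging command, let $c=m/S$ and $\rho=r/S$. If a fraction $u$ of the ticks bring a new edge, the system refills in $(1-c)S/u$ ticks. As in [3], the *downtime target $d$ is met* if the downtime is at most $d(1-c)S/u$.

Space is released gradually during testing, so aging must begin before the system is full. The analysis in [3] requires $cs/(k-1)+3p/2$ free places. We need no more than that.

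**Lemma 4.** XS-R never fails on an admissible stream in which every aging command, at its time $t$, satisfies $S-|E_{t-1}|\ge cs/(k-1)$.

*Proof.* Outside the test step, and in its last wave, a failure would mean that $S+1$ edges are active. Suppose instead that the edge in wave $t+j$ cannot be stored, where $jk<s$.

Every processor then holds $s$ records, of which at most $s-jk$ are untested. The others are tested survivors or arrivals since the command. Hence $pjk\le cS+j-1$, and

$$j<\frac{cS}{pk-1}\le\frac{cs}{k-1}.$$

But filling all processors requires at least $S-|E_{t-1}|\ge cs/(k-1)$ arrivals since the command, a contradiction. ∎

We obtain the following strengthening of the main theorem of [3].

**Theorem 2.** On every infinite stream satisfying the hypothesis of Lemma 4, XS-R runs without failing and answers every query correctly with latency $p$. It meets the downtime target $d$ whenever

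$$k\ \ge\ 1+\frac{(\rho p+1)\,u}{d\,p\,(1-c)}. \tag{3}$$

*Proof.* Combine Theorem 1 and Lemma 4. Inequality (3) is a rearrangement of $(s+\rho S)/(k-1)\le d(1-c)S/u$. ∎

Since $\rho\le c$, condition (1) implies (3). For example, take $p=100$, $k=5$, $c=1/2$ and $u=2/3$, with survivors of average degree 50. Then $\rho\le1/50$. Condition (1) guarantees 17% downtime, while (3) guarantees 1%.

## 6 Aging with time-ordered storage

A table depends only on the blocks before it. If newer edges occupy earlier blocks, deleting old edges therefore leaves a prefix of the chain valid. XS-T keeps this order. It uses $O(s)$ words per processor but may hold more than $s$ records there, and it stores each edge up to twice.

Besides Age, XS-T supports a rounded threshold command $\mathrm{Expire}(\tau)$, for $\tau$ at most the current time. The system chooses $a\le\tau$ such that at most $s$ active edges have timestamps in $[a,\tau)$. It then deletes exactly the edges with timestamps below $a$. Rounding changes $c$ by at most $1/p$.

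### 6.1 Normal operation

There are two chains, *serving* and *standby*. Each has $M=bp$ blocks, for an absolute constant $b$ chosen below. Queries use the serving chain, while a compacted version is built in the standby chain.

Blocks are assigned disjoint time intervals, which become older along the chain. A block holds a table and a dictionary of records with timestamps in its interval. Within a wave, maintenance precedes the stream element.

**Swap.** Time is divided into *epochs*. The first wave $t_0$ of an epoch empties the serving chain and exchanges the roles of the chains. With $T=s\lfloor t_0/s\rfloor$, it divides time into *periods* of two kinds:

- The *new periods* are $[T+is,T+(i+1)s)$ for $i\ge0$.
- The *old periods* partition $[0,T)$. The wave groups the serving blocks that cover $[0,T)$ greedily, from newest to oldest. It starts a new group whenever the next block would bring the current group above $s$ records. The intervals in one group form one period.

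Two consecutive groups hold more than $s$ records together, so there are fewer than $2p$ groups. The standby chain assigns the old periods, newest first, to blocks $M-2p,M-2p+1,\dots$. It assigns new period $i$ to block $M-2p-1-i$. The serving chain retains its intervals. Initially both chains are empty and have the layout for $T=0$.

Each serving interval lies within one period. The standby block for that period is the serving block's *target*. The swap wave carries the current group's number, size and right endpoint, so each serving block learns its target and the right endpoint of its period. A standby block learns that endpoint from its position or from its first record. Only a nonempty block can start a group other than the first, so the required endpoints are always known.

**Arrival.** In each chain, an arriving edge erases its earlier record. It is then stored and inserted in the block whose interval contains the current time.

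**Expire.** The command $\mathrm{Expire}(\tau)$ empties, in both chains, every block whose period ends at or before $\tau$. Thus $a$ is the left endpoint of the period containing $\tau$.

**Copy.** Records present in the serving chain at the swap are *waiting* until they are fetched or erased. Each later wave of the epoch, outside the repairs of Section 6.2, fetches one waiting record if there is one. It takes a copy to the head, together with its target and the right endpoint of its period.

The head drops the copy if that period has expired. Otherwise it sends the copy along the standby chain. The copy is dropped if it meets a record of the same edge at or before its target. If not, it is stored and inserted in its target.

Once a fetch launched in the current epoch has returned empty, the next wave outside a repair begins a new epoch.

Every period contains the timestamps of at most $s$ active edges. For a new period this follows from its length. For an old period it holds at the swap, and the number cannot increase. For the same reasons, a block receives at most $s$ records during the life of its chain.

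Let $G(a)$ be the graph of currently active edges with timestamps at least $a$. We maintain the following invariant outside repairs.

**Invariant 2.**

- (a) The serving chain holds exactly the current records of the active edges. The standby chain holds a subset of them, and each of the others is waiting or in transit.
- (b) In either chain, if the interval of block $i$ starts at $a_i$, then every pair of $Q_i$ is connected in $G(a_i)$.
- (c) In either chain, the endpoints of every record in block $i$ are connected in $Q_0\cup\dots\cup Q_i$.

**Lemma 5.** The four operations above preserve Invariants 1 and 2.

*Proof.* Tables change only through insertions and the emptying of suffixes, so Lemma 2 gives Invariant 1.

An arrival preserves (a) and (c) by construction. It preserves (b) because no graph $G(a)$ loses an edge.

Expire removes exactly the records with timestamps below $a$. Each block it retains has $a_i\ge a$. Neither $G(a_i)$ nor the blocks before it change.

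Consider a returning copy. If its original is still in the serving chain, then the standby chain has no record of that edge, and the copy is stored and inserted as required. Otherwise, either its period has expired and the head drops it, or the edge has arrived again. In the latter case a newer record lies at or before the target. That record has not expired, since the older period has not, so the copy is dropped.

At a swap, no record is waiting or in transit. By (a), the new serving chain holds all current records. ∎

### 6.2 Aging process

A command $\mathrm{Age}(\varphi)$ in wave $t$ starts a *repair*. Arrivals continue, but new fetches and swaps are suspended.

1. **Drain.** Wait $p$ waves, handling the outstanding copies as usual.
2. **Test.** Each block of both chains scans its records, $k$ per wave. It erases those that have timestamps below $t$ and fail $\varphi$.
3. **Locate.** A wave reports to the head the first serving block $j$ that erased a record in Step 2, and its target $j'$. If there is none, the repair ends.
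4. **Reset.** A wave empties the tables, but not the records, of the serving blocks from $j$ onward and the standby blocks from $j'$ onward. Each of these blocks builds a fresh scratch table from the records it holds at the reset, $k$ per wave. Records erased before their turn are skipped.
5. **Sweep.** In each chain, sweep the reset blocks with $\kappa=\lfloor(k-2)/3\rfloor$. Tag each pair with the block that appended it. When the pair returns to the head, insert it in that block.

If the repair takes $R$ waves, we declare a downtime of $2R$. The extra $R$ waves ensure that copying makes progress.

**Lemma 6.** For $k\ge5$, a repair preserves Invariant 1, restores Invariant 2, and takes $O((s+h)/k)$ waves. The implied constant does not depend on $b$.

*Proof.* Invariant 1 again follows from Lemma 2. Through Step 1, Lemma 5 gives Invariant 2 for the graph $G^\circ$ in which the command has not been applied. After Step 1 no copy is in transit. Step 2 then establishes (a) for the true active graph, and later arrivals preserve it.

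Consider a block that is not reset, with interval starting at $a_i$. No serving record with timestamp at least $a_i$ was erased by a test. Every edge of $G^\circ(a_i)$ therefore still has a serving record with timestamp at least $a_i$, so $G^\circ(a_i)\subseteq G(a_i)$. This gives (b). Part (c) holds because no table up to this block was emptied.

Now consider a reset block $i$. Its pairs are later arrivals and swept pairs tagged $i$. By Lemma 3, each of the latter is connected by records of blocks up to $i$. These are active edges with timestamps at least $a_i$, which gives (b). A record that is in block $i$ at the end of the repair either arrived after the reset and was inserted directly, or was entered in the scratch table. In the second case, Lemma 3 connects its endpoints by pairs with tags at most $i$. This gives (c).

In either chain, the first reset block contributes at most $s$ records to the sweep. All records in later blocks are survivors older than a record that failed the test in block $j$. The swept edges therefore have rank at most $s+h$. The repair takes at most

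$$3p+2\lceil s/k\rceil+\lceil(s+h)/\kappa\rceil+O(1)$$

waves. Since $\kappa\ge k/7$, and $p\le s/k$ by (2), this is $O((s+h)/k)$. ∎

### 6.3 Infinite runs

**Theorem 3.** Let $k\ge5$, and allow $O(s)$ words per processor. On every admissible infinite stream, XS-T runs without failing and answers each query at time $t$ correctly for $G_t$, with latency $p$. Each Age command has downtime $O((s+h)/k)$, and each Expire command has downtime $0$.

*Proof.* By Invariant 2, the pairs of the serving chain have exactly the components of $G_t$, so Lemma 2 gives correct answers. Lemmas 5 and 6 give the downtimes. It remains to bound the resources.

*Blocks.* At most $S$ records are waiting at a swap, so an epoch contains at most $S+p+2$ waves outside repairs. Every repair in the epoch, except possibly the last, is followed within the epoch by at least as many such waves as it took. The last repair takes $O(S)$ waves. An epoch therefore lasts $O(S)$ waves, with a constant independent of $b$. A chain lives for two epochs, so it needs $O(p)$ intervals of length $s$ in addition to $2p$ blocks for old periods. A sufficiently large absolute constant $b$ provides them.

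*Memory and work.* A block receives at most $s$ records. Its table receives at most $s$ further pairs after a reset, since by Lemma 3 a block appends no more pairs than it has edges. Each block thus uses $O(s)$ words and $O(k)$ operations per wave.

*Bandwidth.* Two slots hold the stream element and its labels in both chains, which take at most seven words, and at most three control words. A fetch and a copy together take twelve words, which fit in three more slots. There are no fetches or copies during Step 5. In that step, each group of three slots carries, for each chain, one tagged pair being swept and one being inserted, again twelve words. ∎

For exact timestamp thresholds, Theorem 3 gives $d=O\big(u/(kp(1-c))\big)$. For rounded thresholds it gives $d=0$ with $k=5$. Neither case requires advance notice of the command.

## 7 Limits on aging

We now show that the dependence on $s$, $r$ and $h$ is necessary for a class of algorithms that includes those above. An algorithm in this class may place and replicate edges as it likes, and may precompute shortcuts.

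**Definition 4.** A *witness* is a walk made of edges that have arrived. An algorithm is *path-based with constant $C\ge1$* if it obeys these rules.

1. An arriving edge gives the head a witness of length one. A processor may freely copy, reverse, concatenate and discard its witnesses.
2. Between ticks, a processor holds at most $Cs$ witnesses, including those in its incoming bundle. It sends at most $Ck$ witnesses to its successor per tick, whatever their lengths.
3. A query $(v,w)$ with $v\ne w$ is answered yes only if some processor has obtained a $v$–$w$ witness whose edges are all active for that query.
4. A predicate is a black box. It can be evaluated only after its command arrives, at most $Ck$ times per processor per tick.

All other computation, storage and communication is free.

XS-CC, XS-R and XS-T are path-based. To see this, associate each union-find node with the vertex for which it was created. Every pointer, stored label and transmitted pair then asserts that two vertices are connected. Each assertion follows by transitivity from edges or from assertions available at the same processor, and we attach the corresponding walk to it. The correctness arguments show that the walks used to answer queries contain only active edges.

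**Theorem 4.** For every $C$ there is $\gamma>0$ such that the following holds for all $p,s,k$ satisfying (2) and all $0\le m\le S$. For every correct deterministic path-based algorithm with constant $C$, there are a graph with at most $S$ edges, a predicate with at most $m$ survivors, and a query on the aged graph that cannot be answered in fewer than $\gamma(s+m)/k$ ticks, counting the tick of the command.

We use two standard facts.

- *Expanders* [1, Chapter 21]. For each $\lambda>0$ there is $\Delta_0$ such that, for every $n\ge1$, some symmetric nonnegative integer $n\times n$ matrix has row sums $\Delta_0$ and norm at most $\lambda\Delta_0$ on the vectors orthogonal to the all-ones vector.
- *Euler tours* [14]. In a strongly connected digraph with equal in- and out-degree at each vertex, fix a spanning tree directed toward a root. Start at the root and always leave by an unused arc, taking a tree arc only when no other is available. This walk traverses every arc.

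*Proof.* Put $\varepsilon=1/400$ and $q=\lceil1280C^2/\varepsilon^4\rceil$. Take $\Delta_0$ for $\lambda=1/q$. Let $\Delta_1\ge640C/\varepsilon^2$ be a multiple of $\Delta_0$, and put $K=\max(q,3\Delta_1)$.

Suppose first that $m\le Ks$. Join two vertices by $\lfloor S/2\rfloor$ internally disjoint paths of length two, and let the predicate reject every edge. Before declaring the two vertices disconnected, the algorithm must evaluate the predicate on an edge of each path. This takes at least $\lfloor S/2\rfloor/(Ckp)\ge s/(3Ck)$ ticks, which suffices.

From now on let $m>Ks$, so that $p>K$. Cut the ring into $q$ consecutive *segments*, each with at most $\lceil p/q\rceil\le2p/q$ processors.

*Step 1: the graph.* Put

$$\Delta=\Delta_1\lceil S/m\rceil,\qquad n=\lfloor S/(2\Delta^2)\rfloor,\qquad N=n\Delta.$$

We have $\Delta\le2\Delta_1S/m\le2p/3$ and $p^2\le S$, so $n\ge1$. It follows that

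$$S/4\le N\Delta\le S/2,\qquad m/(8\Delta_1)\le N\le m/2,\qquad N\ge20.$$

Multiply the expander matrix by $\Delta/\Delta_0$ and regard the result as a directed multigraph $X$ with $N$ arcs. Let $W$ be its adjacency matrix divided by $\Delta$.

For each arc $e$ of $X$, the streamed graph has two vertices $e^-,e^+$ and the edge $e^-e^+$. For each ordered pair of distinct arcs $e,e'$ such that $e'$ starts where $e$ ends, it also has the edge $e^+e'^-$, called the *turn* $(e,e')$. There are at most $N+N\Delta\le S$ edges.

After streaming this graph we issue the command, and no more edges arrive. Call the witnesses held at that moment *initial*. There are at most $CS$ of them, and they do not depend on the predicate.

*Step 2: the predicate.* Generate an Euler tour $e_1,\dots,e_N$ of $X$ by the rule above, choosing uniformly among the available non-tree arcs whenever there are any. The predicate keeps all edges $e^-e^+$ and the turns $(e_i,e_{i+1})$. The survivors form a simple path $\Pi$ with $2N-1\le m$ edges. The query asks about its two ends.

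Call a turn of the tour *free* if its second arc was drawn from at least $\varepsilon\Delta$ candidates, and *forced* otherwise. Each vertex of $X$ accounts for at most $\varepsilon\Delta+1\le2\varepsilon\Delta$ forced turns, so there are at most $2\varepsilon N$ in all. Put $\theta=1/(\varepsilon\Delta)\le1/4$. Then:

> $(*)$ A fixed sequence of arcs occurs consecutively in the tour with at least $j$ free turns with probability at most $\theta^j$.

Indeed, its first arc is traversed only once. From then on, the past determines whether the next step is free, and a free step follows the sequence with conditional probability at most $\theta$.

*Step 3: few shortcuts survive.* Call a witness *valid* if all its edges lie in $\Pi$. Its edges then form a subpath, its *support*. An invalid witness cannot be part of a valid one. Call a witness *long* if it contains $\ell\ge2$ distinct turns. For a fixed long witness, there is at most one sequence of $\ell+1$ distinct arcs having exactly these turns, and validity requires that sequence to occur in the tour.

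Call a turn of $\Pi$ *bad* if it is forced or lies in a valid long initial witness. We divide these witnesses into two kinds.

- Those with at least $\max(2,\ell/2)$ free turns cover, by $(*)$, an expected number of turns at most
$$CS\max_{\ell\ge2}\ \ell\,\theta^{\max(2,\ell/2)}\ \le\ 4CS\theta^2\ \le\ \frac{16CN}{\varepsilon^2\Delta}\ \le\ \frac N{40}.$$
- In each of the others, at least half of the turns are forced. Their turn sets are intervals of the tour, and a minimal subfamily with the same union covers each turn at most twice. The union therefore has at most $4\cdot2\varepsilon N$ turns.

The expected number of bad turns is at most $N/40+10\varepsilon N=N/20$.

*Step 4: few stretches of $\Pi$ are stored together.* For $1\le i\le N-4$, *window $i$* is the subpath from $e_i^+$ to $e_{i+4}^-$. It contains four turns. A window is *local* if the valid initial witnesses of a single segment cover all its edges. The expected number of windows containing a bad turn is at most $N/5$.

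Fix a segment, and let $A$ be the set of turns that occur as the only turn of one of its initial witnesses. With $\delta=8C/q$, we have $|A|\le2CS/q\le\delta n\Delta^2$. If this segment covers a window with no bad turn, then all four turns are free, and the first and last belong to $A$.

For a vertex $v$ of $X$, let $\Delta^2g(v)$ count the turns $(e,e')\in A$ with $e'$ ending at $v$. Let $\Delta^2g'(v)$ count those with $e$ starting at $v$. Both $g$ and $g'$ have entries in $[0,1]$ with sum at most $\delta n$. The number of five-arc walks whose first and last turns lie in $A$ is

$$\Delta^5g^{\mathsf T}Wg'\ \le\ \Delta^5(\delta^2n+\lambda\delta n)\ \le\ 2\delta^2N\Delta^4.$$

Apply $(*)$ with $j=4$ and sum over the segments. The expected number of local windows with no bad turn is at most $2q\delta^2N/\varepsilon^4\le N/10$. We can therefore fix a tour with at least $N-4-3N/10\ge N/2$ nonlocal windows.

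The *pieces* of a segment are the components of the union of the supports of its valid initial witnesses. They are vertex-disjoint subpaths of $\Pi$. Consider any cover of the edges of $\Pi$ by pieces, taken from any segments. In each nonlocal window, a piece covering the first edge has its far end at an interior vertex of the window. A vertex is interior to at most three windows. Hence every such cover has at least $N/6$ pieces.

*Step 5: communication.* Whenever a valid witness crosses from one segment to the next, mark a piece of the sending segment that contains its support, if there is one. Also mark the pieces of the receiving segment that contain an end of the support. Each crossing marks at most three pieces.

We claim that the support of every valid witness in a segment lies either in one piece of that segment or in the union of the marked pieces. We use induction on time. The witness is a concatenation of initial witnesses of the segment and witnesses received by it, possibly reversed.

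If none was received, the support lies in one piece. Otherwise, the received supports lie in the marked union, by induction and the first marking rule. Each initial constituent lies in a piece that meets a received support. That piece is either contained in the received support, or contains one of its ends and is marked. This proves the claim.

A witness that answers the query has support $\Pi$. If it is obtained after $x$ crossings, then $3x+1\ge N/6$, so $x\ge N/27$. At most $qCk$ crossings occur per tick. The answer therefore takes at least $N/(27qCk)$ ticks. Since $N\ge(s+m)/(16\Delta_1)$, the theorem follows. ∎

Because $h\le r\le m$, Theorem 4 applies to each of the three parameters. Within this class, the time from an Age command to the first answer in Theorems 1 and 3 is optimal up to a constant factor.

## 8 Related work

The closest work is [3] and its predecessor [2]. We take the model and the accounting of downtime from [3]. The normal-mode tables of XS-R are essentially theirs, and derive from the W-Stream algorithm of Demetrescu, Finocchi and Ribichini [5]. Passing component relabelings along a systolic array goes back at least to Savage [13].

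Replacing a subgraph by a forest is the basic step of sparsification [6] and of the pipelined spanning-tree algorithm of Garay, Kutten and Peleg [8]. Our sweep applies this idea when the forest is too large for any one processor and each forwarded pair must take constant time.

Preferring recent edges is standard in sliding-window connectivity [4]. Anderson, Blelloch and Tangwongsan [11] obtain constant-time expiration in shared memory, with logarithmic work for a single insertion or query. Zhang, Bonifati and Özsu [16] avoid deletions by combining union-find structures built forward and backward in time. These methods address expiration by age, and do not treat arbitrary predicates or a bandwidth-limited ring. Our use of two chains is an instance of global rebuilding [12].

Communication lower bounds are known for connectivity with adversarially placed edges [15] and for batch updates of minimum spanning trees [9]. In Theorem 4, the algorithm chooses the placement and preprocesses the whole graph before the predicate arrives. The restriction to witnesses follows the semigroup model of range searching [7] and resembles the path restriction that Im and Moseley [10] use for MapReduce.

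## 9 Conclusion and future work

The downtime of an aging command can be bounded by the rank of the survivors in place of their number. With $k\ge5$ and a constant factor more memory, only the survivors older than a deleted edge enter the bound, and rounded timestamp thresholds need no downtime.

Several questions remain. Theorem 4 does not cover algorithms outside the path-based class, or algorithms that exploit a short description of the predicate. We do not know whether exact thresholds admit zero downtime with constant work per tick. Our algorithms maintain components but, unlike XS-CC, do not maintain a spanning forest made of stream edges. We have not implemented them.
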